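# Sharp Small-Gain Theorems for Probabilistic $\mathcal L_2$ Gains of Interconnected Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic $\mathcal L_2$ gain bounds the output energy of a system outside an event of prescribed probability. This article determines what such bounds imply for a feedback network without algebraic loops. The subsystems may be nonlinear and need no storage functions or finite moments, but their bounds must hold for all causal inputs within a given energy budget. Under independent noise, the output energies are stochastically dominated by those of a static network with independent random gains, and this comparison is sharp. Three thresholds for almost sure stability are then obtained for inverse-square failure bounds that hold at large energies after almost every history. With independent noise and separate input ports, the threshold is the spectral radius of the matrix of squared gains. With independent noise and an arbitrary lossless coupling of $N$ subsystems, the critical gain is $(1+o(1))(e\ln N)^{-1/2}$. With arbitrarily dependent noise and separate ports in a strongly connected network, the spectral radius is replaced by a diagonally scaled Frobenius norm.

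## I. Introduction

The $\mathcal L_2$ gain is useful largely because it composes. Small-gain and dissipativity theorems turn bounds on individual subsystems into a bound on their interconnection [2]–[5]. For data-driven control with noisy actuators, sensors and disturbance forecasts, Yan, Han, Bao and Huang [1] introduced a *probabilistic* $\mathcal L_2$ gain, which may fail with a stated probability. They named interconnected systems as the next problem. The basic question is whether their notion composes.

Stochastic small-gain theorems are available for mean-square gains [6], [7], exponential moments [8] and stochastic input-to-state stability [9]. Moments, however, need not be finite in a data-driven design, since finitely many noisy data may produce a destabilizing controller. Probabilistic robustness analysis [10] treats uncertainties drawn from a known joint law before the loop is closed. The realized gain of a stochastic subsystem instead depends on the signals it receives, so failures in a network are dependent even when the noises are independent. Probabilistic contracts [11] accommodate dependence by adding failure probabilities, which soon gives a trivial bound in a large network.

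This paper gives sharp composition rules that use only the failure probabilities. The main tool is an inequality for networks with independent noise: the probability of success is at least the *volume* of the set of risk allocations that would certify success (Theorem 1). For bounds valid under causal inputs, it shows that probabilistic gains may be treated as independent random numbers, even in feedback (Theorem 2). It also gives almost sure stability under the classical small-gain condition when the bounds hold at large energies after almost every history, however close to one the failure probabilities are (Theorem 3). For inverse-square bounds, we then determine the loss caused by lossless coupling (Theorem 4) and by dependent noise (Theorem 5).

Several ideas in the proofs have antecedents. For a single risk allocation, the argument for Theorem 1 is the backward induction used to rule out classical coin flipping [12]. Without feedback, it reduces to a coordinatewise comparison of the kind used in percolation [13]. The extremal networks use matrix balancing [14] and the randomly shifted geometric scales of online bidding [15].

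Section II formulates the problem. Section III contains the results, Section IV evaluates them on a ring, and Section V concludes.

**Notation.** We write $\|v\|_{[1,k]}^2=\sum_{l=1}^k|v_l|^2$, and $\|v\|$ when $k=\infty$. Vector inequalities are componentwise. A lower (upper) set contains every point of its ambient space that is below (above) one of its points. Lebesgue measure is $\operatorname{vol}$, the spectral radius is $\rho$, and $x_+=\max(x,0)$. The variables $U_1,\dots,U_N$ are independent and uniform on $(0,1)$.

## II. Preliminaries and Problem Formulation

### A. Background on Stochastic Networks

A *subsystem* has a finite-dimensional input $d$ and output $y$. It is specified by Borel stochastic kernels
$$Q_k(\mathrm dy_k\mid h_{k-1},d_k),\qquad h_k=(d_1,y_1,\dots,d_k,y_k),$$
where $h_k$ is its *history*. This includes any plant with a local controller for which $y_k$ is a Borel function of $d_1,\dots,d_k$ and a random element $\omega$. The element $\omega$ may collect offline data, the initial state, and actuator and sensor noise. An input is *causal* if each $d_k$ is drawn from a measurable kernel given $h_{k-1}$.

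In a *network*, $N$ subsystems act in a fixed order at each time. In one *move*, the coupling forms $d_k^i$ from an external signal and the samples already generated, and subsystem $i$ returns $y_k^i$. Thus there are no algebraic loops. Let $\mathcal F_k$ be generated by all samples up to time $k$.

The network has *independent noise* if the law of $y_k^i$, given everything generated before it, is $Q_k^i(\cdot\mid h_{k-1}^i,d_k^i)$. This holds when $\omega^1,\dots,\omega^N$ and the external signal are independent. Indeed, each move reveals information about only one $\omega^i$. By induction, these elements remain independent given the past, with conditional laws determined by the local histories.

A *failure event* of a subsystem is a countable union of Borel events, each determined by finitely many of its samples. Its *risk* is
$$\operatorname{risk}(E)=\sup_{\text{causal inputs}}\mathbb P(E).$$
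The same supremum for the subsystem continued from a history $h$ is $\operatorname{risk}_h(E)$.

We use two standard results.

*Dynamic programming* [16, Ch. 8]. If $E$ is determined by the first $T<\infty$ steps, then $v(h)=\operatorname{risk}_h(E)$ is universally measurable, equals $\mathbf 1_E$ at time $T$, and satisfies
$$v(h_{k-1})=\sup_d\int v(h_{k-1},d,y)\,Q_k(\mathrm dy\mid h_{k-1},d).\tag{1}$$

*Blackwell's theorem* [17, Ch. XI]. For a delayed renewal process with nonlattice increments of mean $\mu$, the expected number of points in $(x,x+\ell]$ tends to $\ell/\mu$ as $x\to\infty$.

### B. Problem Formulation

The quantity studied in [1] is $\Gamma_T=\|y\|_{[1,T]}/\|d\|_{[1,T]}$. The asymptotic bound given there for $\mathbb P\{\Gamma_T>\gamma\}$ has the inverse-square form
$$(\gamma_1^2a_1+\gamma_2^2a_2)/b,\qquad b=\gamma^2(a_1+a_2),$$
where $a_1$ and $a_2$ are the powers of the forecast and of its error. The disturbance is exogenous. Two examples show how this notion must be stated for use in feedback.

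**Example 1 (Exogenous inputs are not enough).** Let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables with mean $\epsilon>0$. Consider the linear system
$$z_k=(1-\xi_{k-1})z_{k-1}+g\xi_{k-1}d_k,\qquad y_k=\xi_kz_k,\qquad z_0=0.$$
Each accepted input sample is released at most once, so $\|y\|_{[1,T]}^2\le g^2\sum_{k\le T}\xi_{k-1}d_k^2$. For every $T$ and every nonzero input independent of $\xi$, Markov's inequality conditional on $d$ gives
$$\mathbb P\{\Gamma_T>\gamma\}\le\epsilon g^2/\gamma^2.$$
Now apply $d_k=\kappa y_{k-1}+2^{-k}$ with $\kappa=1/g>0$. The nonzero outputs almost surely form an infinite increasing sequence. Both $\kappa$ and $\epsilon g^2$ can be arbitrarily small, so this bound supports no small-gain theorem.

**Example 2 (Random denominators are restrictive).** Let $y_k=\xi_kd_k$ with independent standard normal $\xi_k$, so that the mean-square gain is one. Apply $d_k=2^k$ until $|\xi_k|>2\gamma$ first occurs, and zero afterwards. This input is causal, and $\mathbb P\{\Gamma_T>\gamma\}\to1$.

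We therefore allow all causal inputs, but compare the output with a fixed energy budget. Split the input into ports. Let $A_k$ be the vector of port energies up to time $k$, and let $B_k=\|y\|_{[1,k]}^2$. For a horizon $T\le\infty$, define
$$E(a,b)=\{A_k\le a\text{ and }B_k>b\text{ for some finite }k\le T\}.$$

**Definition 1 (Probabilistic Gain Function).** Let $F(a,u)\in[0,\infty]$ be nondecreasing in $a$ and nonincreasing in $u\in(0,1)$. It is a *gain function* of a subsystem if
$$\operatorname{risk}\big(E(a,F(a,u))\big)\le u\qquad\text{for all }a,u.$$

Equivalently, $\mathbb P\{B_T>F(a,u)\}\le u$ for every causal input that respects the budget $a$. The equivalence follows by switching an input off just before it would exceed its budget. In particular, if $\mathbb P\{\Gamma_T>\gamma(u)\}\le u$ for all causal inputs, then $F(a,u)=\gamma(u)^2a$ is a gain function.

**Definition 2 (Ultimate Bound).** Let $T=\infty$. A subsystem has the *ultimate bound* $\pi$ if
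$$\limsup_{s\to\infty}\operatorname{risk}_h\big(E(sa,sb)\big)\le\pi(a,b)\qquad\text{for all }a,b>0.$$
This is required for all histories $h$ outside a set that has probability zero under every causal input. The bound is *inverse-square* with gains $\gamma_j$ if $\pi(a,b)=\sum_j\gamma_j^2a_j/b$.

Both definitions follow from dissipativity in expectation. Suppose that a finite function $V\ge0$ of the history satisfies
$$\mathbb E\big[V(h_k)+|y_k|^2\mid h_{k-1},d_k\big]\le V(h_{k-1})+\sum_j\gamma_j^2|d_k^{(j)}|^2,$$
where $d^{(j)}$ is the signal at port $j$. Switching off the input, summing, and applying Markov's inequality, as in [18], gives
$$\operatorname{risk}_h\big(E(a,b)\big)\le\frac{B(h)+V(h)+\sum_j\gamma_j^2a_j}{b},\tag{2}$$
where $B(h)$ is the output energy in $h$. None of the theorems below assumes that such a $V$ exists.

A trajectory of the network is *stable* if $\|y^i\|<\infty$ for every $i$. The problem is to find the best bounds on the output energies, and on the probability of stability, that follow from the local bounds alone.

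## III. Probabilistic Small-Gain Theorems

### A. A Volume Inequality

A compositional argument assigns a risk $\theta_i$ to each subsystem and checks that the resulting local properties imply the desired property of the network. The union bound then guarantees success with probability $1-\sum_i\theta_i$. The following theorem uses all admissible assignments together.

**Theorem 1.** *Consider a network with independent noise, an event $S$, and an upper set $\Theta\subseteq(0,1)^N$. Suppose that, for each $\theta\in\Theta$, there are failure events $E_{i,\theta}$ of the subsystems such that $\operatorname{risk}(E_{i,\theta})\le\theta_i$ and $S$ holds whenever none of $E_{1,\theta},\dots,E_{N,\theta}$ occurs. Then*
$$\mathbb P(S)\ge\operatorname{vol}(\Theta).\tag{3}$$
*Moreover, for any failure events $E_1,\dots,E_N$ and any $k$, almost surely*
$$\mathbb P\{\text{no }E_i\text{ occurs}\mid\mathcal F_k\}\ge\prod_{i=1}^N\big(1-\operatorname{risk}_{h_k^i}(E_i)\big).\tag{4}$$

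*Proof.* First take a finite set $\Theta_0\subseteq\Theta$, and suppose that its events are determined by a finite time $T$. For an array $v=(v_{i,\theta})$ with entries in $[0,1]$, define
$$\Psi(v)=\operatorname{vol}\bigcup_{\theta\in\Theta_0}\ \prod_{i=1}^N(v_{i,\theta},1].$$
Fix $i$, and let $J(u)=\{\theta\in\Theta_0:u_j>v_{j,\theta}\text{ for all }j\ne i\}$. Integrating over the $i$th coordinate first gives
$$\Psi(v)=\int_{[0,1]^{N-1}}\max_{\theta\in J(u)}(1-v_{i,\theta})\prod_{j\ne i}\mathrm du_j,$$
where an empty maximum is zero. The set $J(u)$ does not depend on row $i$ of $v$. Hence $\Psi$ is convex and nonincreasing in each row when the other rows are fixed.

Run the network one move at a time. Let $v_{i,\theta}$ be the risk of $E_{i,\theta}$ given the current history of subsystem $i$. A move of subsystem $i$ changes only row $i$. By independent noise and (1), the conditional expectation of each new entry is at most its old value, whichever input the coupling selects. Jensen's inequality and monotonicity therefore make $\Psi(v)$ a bounded submartingale.

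Initially $v_{i,\theta}\le\theta_i$. After the last move, $v_{i,\theta}=\mathbf 1_{E_{i,\theta}}$, so $\Psi(v)$ is one if some $\theta$ has no failures and zero otherwise. Consequently,
$$\mathbb P\Big(\bigcup_{\theta\in\Theta_0}\bigcap_iE_{i,\theta}^c\Big)\ge\operatorname{vol}\bigcup_{\theta\in\Theta_0}\prod_i(\theta_i,1].\tag{5}$$
With a single $\theta$, the submartingale property from time $k$ gives (4).

A general failure event is an increasing limit of finite-horizon events with no larger risk. Since $\Theta_0$ is finite, both (4) and (5) pass to this limit.

Finally, let $\Theta_0$ increase to the rational points of $\Theta$. The boxes in (5) then cover the interior of $\Theta$. The boundary of an upper set has measure zero, because inside the open cube it meets each line parallel to $(1,\dots,1)$ at most once. This proves (3). ∎

*Remark 1.* The exclusion of algebraic loops is essential. Suppose that two subsystems each output a fair bit. The first fails if its input equals its bit, and the second fails if its input equals the complement of its bit. Each risk is $1/2$. If the bits could be exchanged instantaneously, one subsystem would always fail.

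### B. The General Case with Independent Noise

Suppose that at every move the coupling satisfies
$$A_k^i\le R_i(B),\tag{6}$$
where $B\in[0,\infty)^N$ lists the output energies generated so far and $R_i$ is finite and nondecreasing. Bounds on external energies are included in $R_i$. Write $E_i(a,b)$ for the event $E(a,b)$ of subsystem $i$.

**Lemma 1.** *Let $b\in[0,\infty)^N$. If none of the events $E_i(R_i(b),b_i)$ occurs, then $B_T^i\le b_i$ for all $i$.*

*Proof.* Initially $B=0$. If $B\le b$ before a move of subsystem $i$, then $A_k^i\le R_i(b)$ by (6). Since $E_i(R_i(b),b_i)$ does not occur, $B_k^i\le b_i$. The claim follows by induction. ∎

Given gain functions $F_i$ and $u\in(0,1)^N$, consider the static inequalities
$$b_i\ge F_i(R_i(b),u_i),\qquad i=1,\dots,N.\tag{7}$$
By monotonicity, the componentwise infimum of their finite solutions is again a solution. Denote it by $B^*(u)$, and put $B^*(u)=(\infty,\dots,\infty)$ if there is no finite solution.

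**Theorem 2.** *Suppose that a network with independent noise satisfies (6), and that its subsystems have gain functions $F_i$ on a horizon $T\le\infty$. For every Borel lower set $D\subseteq[0,\infty)^N$,*
$$\mathbb P\{(B_T^1,\dots,B_T^N)\in D\}\ge\mathbb P\{B^*(U_1,\dots,U_N)\in D\}.\tag{8}$$
*If $T=\infty$ and the functions $R_i$ and $F_i(\cdot,u)$ are finite and continuous, then one such network attains equality for all $D$.*

*Proof.* The function $B^*$ is nonincreasing, so $\Theta=\{\theta:B^*(\theta)\in D\}$ is an upper set. For $\theta\in\Theta$, put $b=B^*(\theta)$ and $E_{i,\theta}=E_i(R_i(b),b_i)$. By (7) and Definition 1, this event has risk at most $\theta_i$. If none of these events occurs, Lemma 1 places the output energies in $D$. Theorem 1 gives (8).

For equality, let subsystem $i$ draw $U_i$ once and choose its output amplitudes so that $B_k^i=F_i(A_k^i,U_i)$. The event $E_i(a,F_i(a,u))$ then requires $U_i<u$, so $F_i$ is a gain function. Let the coupling choose amplitudes so that $A_k^i=R_i(B_{k-1}^1,\dots,B_{k-1}^N)$.

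The energy vectors are the increasing iterates, starting from zero, of the right side of (7). They stay below every solution. If their limit is finite, it is a solution by continuity. Thus the limit is finite exactly when $B^*(U)$ is finite, and the two are then equal. ∎

**Corollary 1.** *Consider networks with independent noise and nonincreasing functions $\gamma_i:(0,1)\to(0,\infty)$. Put $\Lambda=\operatorname{diag}(\gamma_i(U_i))$.*

*(i) Let $T=\infty$, $F_i(a,u)=\gamma_i(u)^2a$, and $R_i(b)=(r_i+\sum_jH_{ij}\sqrt{b_j})^2$, where $r>0$ and $H$ has nonnegative entries. Every such network is stable with probability at least $1-p$ if and only if*
$$\mathbb P\{\rho(\Lambda H)\ge1\}\le p.\tag{9}$$

*(ii) Let $T<\infty$. If $\mathbb P\{\Gamma_T^i>\gamma_i(u)\}\le u$ for all $u$ and all causal inputs, then, under any coupling, $(\Gamma_T^1,\dots,\Gamma_T^N)$ is stochastically dominated by $(\gamma_1(U_1),\dots,\gamma_N(U_N))$. Here $0/0=0$.*

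*Proof.* In (i), setting $x_i=\sqrt{b_i}$ turns (7) into $x\ge\Lambda Hx+\Lambda r$. Since $\Lambda r>0$, a finite nonnegative solution exists exactly when $\rho(\Lambda H)<1$. Apply Theorem 2 with $D=[0,\infty)^N$.

For (ii), given a lower set $D$, apply Theorem 1 with $\Theta=\{\theta:(\gamma_i(\theta_i))_i\in D\}$ and $E_{i,\theta}=\{\Gamma_T^i>\gamma_i(\theta_i)\}$. ∎

*Remark 2.* The probability in (9) is attained by the linear network $y_k=\Lambda d_k$, $d_1=r$, $d_{k+1}=Hy_k$. Memory, nonlinearity and adaptation therefore cannot make instability more likely than constant random gains do.

### C. Almost Sure Stability: the Case with Separate Ports

Let port $j$ of each subsystem carry $y^j$ delayed by one step, for $j=0,\dots,N$. Here $y^0$ is an external signal with $\|y^0\|\le1$. We call this *separate ports*. Given gains $\gamma_{ij}\ge0$, put
$$M_{ij}=\gamma_{ij}^2,\qquad M=(M_{ij})_{i,j=1}^N.$$

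**Theorem 3.** *Consider a network with separate ports and independent noise. Suppose that its subsystems have ultimate bounds satisfying*
$$\pi_i(a,b)<1\quad\text{whenever}\quad b>\sum_{j=0}^NM_{ij}a_j.\tag{10}$$
*If $\rho(M)<1$, the network is almost surely stable. If $\rho(M)\ge1$, there is an unstable network whose subsystems have inverse-square ultimate bounds with gains $\gamma_{ij}$.*

*Proof.* If $\rho(M)<1$, choose $b_1,\dots,b_N>0$ with $Mb<b$. Then choose $b_0>0$ so small that $\sum_{j=0}^NM_{ij}b_j<b_i$ for all $i\ge1$. Put $a=(b_0,\dots,b_N)$.

For $s\ge1/b_0$, Lemma 1 shows that the network is stable if no $E_i(sa,sb_i)$ occurs. Apply (4) and let $s\to\infty$ through the integers. For every $k$, almost surely,
$$\mathbb P\{\text{stable}\mid\mathcal F_k\}\ge\prod_i\big(1-\pi_i(a,b_i)\big)>0.$$
The right side is a constant. By Lévy's zero–one law, the left side converges to the indicator of stability, which must therefore equal one.

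If $\rho(M)\ge1$, take $y_1^i=1$ and $y_{k+1}^i=(\sum_{j\ge1}M_{ij}|y_k^j|^2)^{1/2}$. Under a budget $a$, subsystem $i$ produces energy at most $1+\sum_jM_{ij}a_j$, which gives the required ultimate bound. In the network, the energy vector $\sum_{k\ge0}M^k\mathbf 1$ is not finite. ∎

Condition (10) includes inverse-square bounds. It also includes gains that hold with probability only $1\%$, for any number of subsystems.

*Remark 3.* Persistent additive noise, as in [1], makes the total output energy infinite. Theorem 2 then applies on finite horizons. Alternatively, represent the noise power by a port $0$ whose energy at time $k$ is $k$. If $M_{i0}+(Mb)_i<b_i$ for all $i$, the proof above with $b_0=1$ and $s=T$ bounds $\liminf_T\mathbb P\{B_T\le Tb\mid\mathcal F_k\}$ below by a positive constant. The reverse Fatou lemma and Lévy's law give $B_T\le Tb$ for infinitely many $T$, almost surely.

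### D. Almost Sure Stability: the Case with Lossless Coupling

Dissipativity methods use a joint energy balance in place of separate port bounds. Give each subsystem a single, possibly vector-valued, port. Suppose that at every move
$$\sum_iA^i\le1+\sum_iB^i,\tag{11}$$
where the left side includes the input just issued and the right side counts the outputs already generated. This includes lossless wirings with a unit delay. For deterministic subsystems, any common gain $\gamma_0<1$ ensures stability. For probabilistic gains, the threshold depends on $N$.

**Theorem 4.** *Consider networks with independent noise that satisfy (11) and whose subsystems have the ultimate bound $\gamma_0^2a/b$. Let $0<\epsilon<1/2$.*

*(i) If $e\gamma_0^2(\ln(N/\epsilon)+2)\le1-2\epsilon$, every such network is almost surely stable.*

*(ii) If $\epsilon N>e^2$ and $e\gamma_0^2(\ln(\epsilon N)-\tfrac12)\ge1+\epsilon$, one such network is almost surely unstable. Its coupling is a fixed permutation of wires with a unit delay.*

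*Hence the critical gain is $(1+o(1))(e\ln N)^{-1/2}$ as $N\to\infty$.*

*Proof.* (i) Put $L=\lceil\ln(N/\epsilon)\rceil$ and
$$E_i^s=\bigcup_{l=0}^LE_i\big(se^{-l},(1-2\epsilon)se^{-l-1}\big).$$
After almost every history,
$$\limsup_{s\to\infty}\operatorname{risk}_h(E_i^s)\le p:=\frac{(L+1)e\gamma_0^2}{1-2\epsilon}<1.$$

Suppose that $E_i^s$ does not occur and $A_k^i\le s$. Take the largest $l\le L$ with $A_k^i\le se^{-l}$. If $l<L$, then $B_k^i\le(1-2\epsilon)A_k^i$. If $l=L$, then $B_k^i\le\epsilon s/N$. In both cases,
$$B_k^i\le(1-2\epsilon)A_k^i+\epsilon s/N.$$

If no $E_i^s$ occurs, it follows that $\sum_iA^i\le s$ implies $\sum_iB^i\le(1-\epsilon)s$. For $s\ge1/\epsilon$, (11) then gives $\sum_iA^i\le s$ at the next move. By induction the network is stable. Inequality (4) yields $\mathbb P\{\text{stable}\mid\mathcal F_k\}\ge(1-p)^N$, and Lévy's law completes the argument.

(ii) Put $\lambda=1+\epsilon$ and $\Delta=\ln(\epsilon N)$. Each subsystem independently draws levels
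$$\ell_0=1,\qquad\ell_m=\exp(X_1+\dots+X_m),$$
where the $X_m$ are independent and uniform on $[\Delta-1,\Delta]$.

Each subsystem has a power wire and a message wire to every subsystem, including itself. Its *current level* is the largest $\ell_m$ not exceeding one plus the energy received on its power wires. Its *credit* is $\lambda$ times its current level, minus the energy it has sent on power wires. Whatever its input, it never sends more than its credit. Messages at time $k$ are encoded in amplitudes below $2^{-k}$, so each subsystem spends at most $N$ on messages in total.

We first check the ultimate bound. For every input, $E(sa,sb)$ requires
$$(sb-N)/\lambda<\ell_m\le1+sa\quad\text{for some }m.$$
A given finite history depends on boundedly many of the $X_m$, and the others remain independent. Blackwell's theorem, applied to $\ln\ell_m$, gives
$$\limsup_{s\to\infty}\operatorname{risk}_h\big(E(sa,sb)\big)\le\frac{(\ln(\lambda a/b))_+}{\Delta-1/2}\le\frac{\lambda a}{e(\Delta-1/2)b}\le\frac{\gamma_0^2a}{b}.$$

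The network operates in rounds. Each subsystem broadcasts its current level, its next level and its credit. The subsystem with the lowest current level, with ties broken by index, is then sent exactly the energy needed to reach its next level. All subsystems contribute in proportion to their credits.

This payment is always possible. At the start of a round with current levels $\ell^1,\dots,\ell^N$, the energy sent so far on power wires is $\sum_i(\ell^i-1)$. The total credit is therefore at least
$$\epsilon\sum_i\ell^i\ge\epsilon N\min_i\ell^i=e^\Delta\min_i\ell^i,$$
which covers the payment. Each payment is at least $e-1$, so the total output energy is infinite.

Letting $N\to\infty$ and then $\epsilon\to0$ gives the last assertion. ∎

### E. The Case with Dependent Noise

Return to separate ports, and let $\omega^1,\dots,\omega^N$ have an arbitrary joint law. A neighbor may now know a subsystem's noise. For the positive results we assume that the local bounds hold in the closed loop. The extremal subsystems will satisfy them for every input, even an input that knows all the noise.

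Draw an edge $j\to i$ whenever $M_{ij}>0$. For $\gamma>0$, define
$$G_\gamma=\inf_{t_0=0,\ t_N=\ln\gamma^2}\ \sum_{i=1}^N\sum_{j=0}^NM_{ij}e^{t_j-t_i},\tag{12}$$
and put
$$G=\inf_t\sum_{i,j=1}^NM_{ij}e^{t_j-t_i}=\inf_D\big\|D^{-1}(\gamma_{ij})_{i,j=1}^ND\big\|_F^2,\tag{13}$$
where $D$ ranges over positive diagonal matrices. Both problems are convex in $t$.

**Theorem 5.** *Consider networks with separate ports and arbitrarily dependent noise, with $T=\infty$.*

*(i) Suppose that every subsystem is reachable from node $0$ and can reach node $N$. Among networks satisfying*
$$\mathbb P\big(E_i(a,b)\big)\le\sum_{j=0}^NM_{ij}a_j/b\qquad\text{for all }i\text{ and all }a,b>0,\tag{14}$$
*the largest value of $\mathbb P\{\|y^N\|>\gamma\}$ is exactly $\min(1,G_\gamma)$.*

*(ii) Suppose that $M$ is irreducible. Consider networks satisfying, for all $i,k$ and all $a,b>0$, almost surely*
$$\limsup_{s\to\infty,\ s\in\mathbb N}\mathbb P\big(E_i(sa,sb)\mid\mathcal F_k\big)\le\sum_{j=0}^NM_{ij}a_j/b.\tag{15}$$
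*If $G<1$, every such network is almost surely stable. If $G>1$, one such network is almost surely unstable.*

*Proof.* (i) Take $a_j=e^{t_j}$ with $t$ feasible in (12). By Lemma 1, $\|y^N\|>\gamma$ requires one of the events $E_i(a,a_i)$. The union bound and (14) give the upper bound.

To attain it, we turn the minimizer of (12) into a random walk. On a sublevel set of the objective, $t_j-t_i$ is bounded above on each edge. Reachability makes this set compact, so a minimizer $t$ exists. Give the edge $j\to i$ the flow
$$w_{ij}=M_{ij}e^{t_j-t_i}.$$
Differentiation shows that inflow equals outflow at every node except $0$ and $N$. Adding a return edge $N\to0$ with flow $W=\sum_iw_{i0}$ balances these two nodes as well.

Start a Markov chain at $0$, choose outgoing edges in proportion to their flows, and stop just before the return edge is used. This gives a walk $i_0=0,i_1,\dots,i_L=N$. The flows are proportional to the stationary edge frequencies of an irreducible chain. Hence the expected number of traversals of $j\to i$ is $w_{ij}/W$, and $\mathbb EL=G_\gamma/W$.

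On pairs consisting of a walk and a number $u\in(0,L)$, let $\nu$ be $W$ times the law of the walk times Lebesgue measure. Its total mass is $G_\gamma$. Draw the common noise from $\nu/\max(1,G_\gamma)$. With the remaining probability, let all subsystems output zero. Define
$$C_0=1,\qquad C_m=\exp(t_{i_m}+m-u),\quad1\le m\le L.$$
The subsystems obey the following rule, and otherwise output zero:

> At time $m+1$, if the energy received by subsystem $i_m$ at port $i_{m-1}$ is at least $C_{m-1}$, it raises its cumulative output energy to $C_m$, unless that energy is already larger.

Let $y^0$ be a unit pulse at time one. By induction, every step of the walk is triggered. Thus $\|y^N\|^2\ge C_L=\gamma^2e^{L-u}>\gamma^2$ with probability $\min(1,G_\gamma)$.

It remains to verify (14). For any input, $E_i(a,b)$ requires a step $m$ along some edge $j\to i$ with $C_{m-1}\le a_j$ and $C_m>b$. Therefore
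$$t_j+m-1-\ln a_j\le u<t_i+m-\ln b.$$
This also holds for $m=1$, since $C_0\ge e^{-u}$. By $(1+x)_+\le e^x$, the interval has length
$$\big(1+t_i-t_j+\ln(a_j/b)\big)_+\le e^{t_i-t_j}a_j/b.$$
Summing over traversals bounds the $\nu$-measure of failure by
$$\sum_jw_{ij}e^{t_i-t_j}a_j/b=\sum_jM_{ij}a_j/b,$$
which proves (14).

(ii) Irreducibility gives a minimizer $t$ of (13), by the same compactness argument after fixing $t_1=0$.

Suppose that $G<1$. Put $a_j=e^{t_j}$ for $j\ge1$, and choose $a_0>0$ such that
$$p:=G+a_0\sum_iM_{i0}e^{-t_i}<1.$$
Lemma 1, the union bound and (15) give $\mathbb P\{\text{unstable}\mid\mathcal F_k\}\le p$ for every $k$. Lévy's law gives almost sure stability.

Suppose that $G>1$, and choose $0<\epsilon\le\min(1/2,\ln G)$. The flows $w_{ij}=M_{ij}e^{t_j-t_i}$ are balanced on $\{1,\dots,N\}$. Run the associated Markov chain $(i_m)_{m\ge0}$ forever. Independently, let $S_m$ be a random walk with $S_0=0$ and increments uniform on $[1-\epsilon,1+\epsilon]$. Put $C_m=\exp(t_{i_m}+S_m)$.

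Subsystem $i_0$ emits energy $C_0$ at time one, and the rule above is used afterwards. Every step is triggered and $C_m\to\infty$, so the network is unstable.

For large $s$ and any input, $E_i(sa,sb)$ requires a step along some edge $j\to i$ with
$$\ln(sb)-t_i-1-\epsilon<S_{m-1}\le\ln(sa_j)-t_j.$$
Condition on any finite initial part of the chain and of $(S_m)$. The values of $S_{m-1}$ at later traversals of this edge form a delayed nonlattice renewal process with mean increment $G/w_{ij}$. By Blackwell's theorem, the upper limit of the conditional failure probability is at most
$$\sum_{j\ge1}\frac{w_{ij}}G\big(1+\epsilon+t_i-t_j+\ln(a_j/b)\big)_+\le\frac{e^\epsilon}G\sum_{j\ge1}\frac{M_{ij}a_j}b.$$
Since $e^\epsilon\le G$ and $\mathcal F_k$ is determined by such an initial part, (15) follows. ∎

*Remark 4.* One has $\rho(M)\le G\le N\rho(M)$. The first inequality follows by bounding the spectral radius by a row sum, and the second by scaling with a Perron vector. A ring attains the second. Thus the independence assumption in Theorem 3 can be worth a factor $\sqrt N$ in the admissible gains.

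### F. The Complete Verification Procedure

Gain functions can be obtained from (2). For an exactly known linear closed loop with additive noise, one can also take $F(a,u)=(g\sqrt a+\sqrt{q(u)})^2$. Here $g$ is the deterministic gain and $q(u)$ is the $(1-u)$-quantile of the zero-input output energy.

Gaussian forecast errors provide a third route, which needs only an open-loop experiment. The next lemma is an application of the adaptive Gaussian testing inequality of [19]. Let $\Phi$ be the standard normal distribution function.

**Lemma 2.** *Let $T<\infty$ and $d_k=f_k+\Delta d_k$. Suppose that the $\Delta d_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$, independent of the system's other noise, and that the system sees $f$ and $\Delta d$ only through their sum. If $q$ is nonincreasing and $\mathbb P\{B_T>q(u)\}\le u$ for all $u$ when $f=0$, then the subsystem with input $f$ has the gain function*
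$$F(a,u)=q\big(\Phi(\Phi^{-1}(u)-\sqrt a/\sigma)\big).$$

*Proof.* See the Appendix. ∎

A network with independent noise can now be verified as follows.

1. Obtain a gain function $F_i$ for each subsystem separately.
2. Bound the coupling as in (6), and express the specification as a lower set $D$.
3. Evaluate $\mathbb P\{B^*(U)\in D\}$, either analytically or by sampling $U$ and solving (7).

By Theorem 2, this probability is a guaranteed success probability. No simulation of the interconnected dynamics is required. For dependent noise and the bounds (14), solve (12) instead.

## IV. Numerical Example

Consider a ring of $N$ subsystems with
$$F_1(a,u)=(a_0+\gamma_0^2a_N)/u,\qquad F_i(a,u)=\gamma_0^2a_{i-1}/u\quad(i\ge2).$$
The inequalities (7) have a finite solution exactly when $\prod_iu_i>\gamma_0^{2N}$. The variables $-\ln U_i$ are independent and exponential. By Theorem 2, the worst-case probability of instability under independent noise is therefore
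$$\gamma_0^{2N}\sum_{j=0}^{N-1}\frac{(N\ln\gamma_0^{-2})^j}{j!},\qquad0<\gamma_0<1.\tag{16}$$

For comparison, the optimized union bound is $\min(1,N\gamma_0^2)$. The best single risk allocation in (4) gives $1-(1-\gamma_0^2)^N$. For $N=10$, the three failure bounds are:

| $\gamma_0^2$ | Union bound | Single allocation | Exact value (16) |
|---|---|---|---|
| 0.05 | 0.50 | 0.40 | $7.3\times10^{-6}$ |
| 0.10 | 1 | 0.65 | $7.9\times10^{-4}$ |
| 0.20 | 1 | 0.89 | $4.1\times10^{-2}$ |

As $N\to\infty$, (16) tends to zero if $\gamma_0^2<1/e$ and to one if $\gamma_0^2>1/e$. Below this threshold, large rings are stable with high probability even though the union bound is trivial.

If the inverse-square bounds are also ultimate bounds, Theorem 3 gives almost sure stability for every $\gamma_0<1$. With arbitrarily dependent noise, Theorem 5 moves that threshold to $N^{-1/2}$.

## V. Conclusion

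Probabilistic $\mathcal L_2$ gains compose when they hold for causal inputs. Under independent noise and energy coupling bounds of the form (6), the worst network has constant, independent random gain functions. For inverse-square ultimate bounds, almost sure stability is governed by the spectral radius for separate ports, by the gain $(e\ln N)^{-1/2}$ asymptotically for lossless coupling, and by a scaled Frobenius norm for strongly connected separate ports with dependent noise.

The unstable networks in Theorems 4 and 5 use nonlinear subsystems, so larger thresholds may hold within linear classes. The boundary case $G=1$, and the exact threshold for lossless coupling with dependent noise, are not settled here.

## Appendix

### Proof of Lemma 2

The case $a=0$ is the hypothesis. Fix a causal rule for $f$ that never exceeds the budget $a>0$. Let $\mathbb P_1$ be the law of the experiment. Under $\mathbb P_0$, let the same rule compute $f$, but let the system receive only the white noise.

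Append a fictitious step with $|f_{T+1}|^2=a-\|f\|_{[1,T]}^2$, and put
$$Z=\frac1{\sigma\sqrt a}\sum_{k=1}^{T+1}f_k^\top d_k,\qquad c=\frac{\sqrt a}\sigma.$$
The total energy of $f$ is now exactly $a$. Successive conditioning gives $\mathbb E_0e^{tZ-t^2/2}=1$ for every real $t$, so $Z$ is standard normal under $\mathbb P_0$.

The two experiments differ only in the conditional means of the $d_k$. Hence $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0=e^{cZ-c^2/2}$. By the Neyman–Pearson lemma, an event with $\mathbb P_0$-probability at most $u_0$ has $\mathbb P_1$-probability at most $\Phi(\Phi^{-1}(u_0)+c)$. Apply this to $\{B_T>q(u_0)\}$ with $u_0=\Phi(\Phi^{-1}(u)-c)$. ∎
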